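# Certifying Off-Policy Convergence of Differential TD Learning Is coNP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which policy evaluation problems tabular differential TD learning solves under every behavior policy. Earlier work gave sufficient conditions and a counterexample. We prove that no efficient characterization exists unless P = NP. For target chains on $n$ states whose transition probabilities are all $\Omega(1/n)$, it is NP-hard to separate two extreme cases. In one, the algorithm converges for every behavior policy and every gain $\eta$ of the average-reward update. In the other, a single behavior policy with bounded importance ratios makes it diverge for every $\eta\ge C/n$, where $C$ is an absolute constant. Hence it is NP-hard to tell whether the largest safe gain is infinite or within a constant factor of the known bound $2\min_{j,k}P_{jk}$. We also obtain hardness for reward centering, for centered TD, and for ordinary off-policy TD with a lookup table and one bias weight, at every fixed discount factor sufficiently close to one.

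## 1 Introduction

Reinforcement learning is often applied to systems that run without resets, such as networks, schedulers and recommenders. Experience in these systems is expensive, so one policy is commonly evaluated from data collected by another. Off-policy temporal difference (TD) learning can diverge (Baird, 1995), and the learner may have no control over the behavior policy. One would like to know in advance whether an evaluation problem is safe under all behavior policies.

For the average reward criterion, Abounadi et al. (2001) proved convergence of RVI Q-learning. Wan et al. (2021) introduced differential TD, which learns the average reward from the TD error with a stepsize $\eta$ times that of the values. Their proof covers every gain $\eta>0$, but indexes stepsizes by state visit counts. Blaser et al. (2026) analyzed the usual implementation with a single stepsize sequence. Building on Bierkens & Ran (2014), they proved off-policy convergence for sufficiently small $\eta$, for $\eta\le2\min_{j,k}P_{jk}$, and for doubly stochastic target chains $P$. They identified the general question as an instance of D-stability (Arrow & McManus, 1958; Kushel, 2019) and left the characterization open. Antrobius & Zhang (2026) gave a 25-state counterexample and described the stable gains for one fixed behavior policy.

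For the discounted criterion, Naik et al. (2024) used the same scalar update under the name value-based reward centering. Chen et al. (2025) showed that the scalar centers the Bellman error. They learned it on a faster timescale, and proved on-policy convergence and off-policy stability with two states. Sakha et al. (2026) studied the stability of the related relative TD algorithm.

In control theory, Poljak & Rohn (1993), Nemirovskii (1993) and Coxson (1994) proved hardness of several robustness questions; see Blondel & Tsitsiklis (2000). These reductions have wide freedom in choosing matrix entries. The matrix of differential TD is an M-matrix plus a multiple of the all-ones matrix, and it is stable at every gain under both uniform and on-policy sampling. Hardness for general matrices therefore does not carry over.

This leaves three questions:
(1) Is there a usable necessary and sufficient condition for convergence under all behavior policies?
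(2) The bound $2\min_{j,k}P_{jk}$ is at most $2/n$. Can a much larger safe gain be found whenever one exists?
(3) Does the problem become easy with fast mixing, a fixed discount factor, or nearly on-policy data?

**Our contributions** answer all three negatively, unless P = NP:
(1) We prove that the problem is coNP-hard for every fixed gain.
(2) We prove that an infinite safe gain cannot be efficiently distinguished from one of order $\min_{j,k}P_{jk}$.
(3) We show that hardness persists with constant mixing time, with a fixed discount factor near one, and with importance ratios at most $1+\epsilon$.
(4) We deduce hardness for ordinary off-policy linear TD.

## 2 Background

### 2.1 Markov Decision Process

Consider a finite Markov decision process (MDP) with $n$ states. The target policy $\pi$ has state transition matrix $P$, with stationary distribution $d_\pi$ when $P$ is irreducible. A behavior policy $\mu$ must satisfy $\mu(a|s)>0$ whenever $\pi(a|s)>0$, and must induce an irreducible chain. Write $d$ for its stationary distribution, $D=\operatorname{diag}(d)$, and $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$. The all-ones vector is $\mathbf 1$.

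Every irreducible $P$ defines a *go/wait MDP* with two actions. The action *go* moves according to $P$, and *wait* leaves the state unchanged. Unless stated otherwise, the target policy always goes. If the behavior policy goes with probability $m_s>0$ in state $s$, then

$$d(s)\propto d_\pi(s)/m_s.\tag{1}$$

Thus every positive distribution $d$ comes from a behavior policy.

### 2.2 Differential TD and Centered TD

Let $\gamma\in(0,1]$ and $\delta_t=r_{t+1}+\gamma V_t(s_{t+1})-V_t(s_t)$. We study the updates

$$V_{t+1}(s_t)=V_t(s_t)+\alpha_t\rho_t(\delta_t-\omega_t),\qquad 
\omega_{t+1}=\omega_t+\eta\alpha_t\rho_t(\delta_t-\omega_t).\tag{2}$$

This is differential TD when $\gamma=1$ and value-based reward centering when $\gamma<1$. The stepsizes are positive and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

The quantity $\omega_t-\eta\mathbf 1^\top V_t$ is constant in $t$. Eliminating $\omega_t$ gives a linear stochastic approximation with mean matrix

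$$A(P,d,\gamma,\eta)=D\,(I-\gamma P+\eta\mathbf 1\mathbf 1^\top).$$

When $\omega_t$ runs on a faster timescale, (2) becomes centered TD, whose mean matrix is (Chen et al., 2025)

$$A(P,d,\gamma,\infty)=(D-dd^\top)(I-\gamma P).$$

We regard this last matrix as an operator on the invariant subspace $\{x:\mathbf 1^\top x=0\}$. A matrix is *stable* if all its eigenvalues have positive real parts.

Our statements for $\eta=\infty$ concern the mean matrix. For finite $\eta$, the next lemma transfers them to sample paths. Its proof uses the standard perturbed state method (Kushner & Yin, 2003).

**Lemma 2.1** (Sample paths). *Let $O_t$ be a finite irreducible Markov chain, and let $V_{t+1}=V_t+\alpha_t(b(O_t)-A(O_t)V_t)$. Let $\bar A,\bar b$ be the stationary means.*

*(i) If $\bar A$ is stable, then $V_t\to\bar A^{-1}\bar b$ almost surely.*

*(ii) If $\bar A$ has an eigenvalue with negative real part and $\alpha_0\max_o\|A(o)\|<1$, then for Lebesgue-almost every $V_0$ the iterates are almost surely unbounded.*

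*Proof.* By the Poisson equation, summation by parts and martingale convergence, the series

$$E_t=\sum_{k\ge t}\alpha_k(A(O_k)-\bar A),\qquad f_t=\sum_{k\ge t}\alpha_k(b(O_k)-\bar b)$$

converge almost surely, so $E_t,f_t\to0$. Fix such a path and put $U_t=(I-E_t)V_t+f_t$. Substitution gives

$$\begin{aligned}U_{t+1}&=U_t+\alpha_t(\bar b-\bar AV_t)-\alpha_tE_{t+1}\big(b(O_t)-A(O_t)V_t\big)\\&=U_t+\alpha_t\big(\bar b-\bar AU_t+o(1)(1+\|U_t\|)\big).\end{aligned}$$

In case (i), a quadratic Lyapunov function of $U_t-\bar A^{-1}\bar b$ satisfies $Q_{t+1}\le(1-c\alpha_t)Q_t+o(\alpha_t)$ for some $c>0$ and all large $t$. Hence $Q_t\to0$.

In case (ii), first take $b=0$, so that $U_{t+1}=U_t-\alpha_t(\bar A+o(1))U_t$. Choose $c>0$ so that $\bar A+cI$ has an eigenvalue with negative real part and none on the imaginary axis. The inertia theorem (Ostrowski & Schneider, 1962) gives a symmetric $X$, with a positive eigenvalue, such that $X(\bar A+cI)+(\bar A+cI)^\top X\prec0$. Therefore, beyond some time $t_0$,

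$$U_{t+1}^\top XU_{t+1}\ge(1+2c\alpha_t)\,U_t^\top XU_t.$$

For large $t_0$ the map $V_0\mapsto U_{t_0}$ is invertible, so some homogeneous solution is unbounded. For general $b$, the initial vectors with bounded orbits thus lie in a proper affine subspace. Fubini's theorem gives the claim. ∎

Below, *converges* and *diverges* refer to conclusions (i) and (ii), the latter for sufficiently small $\alpha_0$.

## 3 Stability under All Behavior Policies

### 3.1 Main Result

Call $P$ *safe at* $(\gamma,\eta)$ if $A(P,d,\gamma,\eta)$ is stable for every positive distribution $d$.

For a graph with edge set $E$, let $\mathrm{mc}$ be the largest fraction of edges in a cut. There are rational constants $0<c_0<c_1\le1$ such that distinguishing $\mathrm{mc}\le c_0$ from $\mathrm{mc}\ge c_1$ is NP-hard (Arora et al., 1998; Berman & Karpinski, 1999). We assume that there are no isolated vertices. A constant is *absolute* if it does not depend on the graph.

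**Theorem 3.1** (Hardness of safety). *There are an absolute integer $C$, an absolute $\gamma_0<1$, and a polynomial-time map from graphs to rational stochastic matrices $P$ of size $n\in[|E|,C|E|]$, with*

$$\min_{j,k}P_{jk}\ge\frac1{Cn},\qquad \max_s d_\pi(s)\le\frac Cn,$$

*such that the following hold.*

*(a) If $\mathrm{mc}\le c_0$, then $P$ is safe at every $\gamma\in(0,1]$ and every $\eta\in(0,\infty]$.*

*(b) If $\mathrm{mc}\ge c_1$, there is one distribution $d$, with entries in $[1/(Cn),C/n]$, such that for all $\gamma\in[\gamma_0,1]$ and $\eta\in[C/n,\infty]$ the matrix $A(P,d,\gamma,\eta)$ has an eigenvalue with real part at most $-1/(Cn)$.*

The lower bound on $P$ makes the mixing time an absolute constant. Each state is sampled with frequency of order $1/n$, so the growth rate in (b) is constant per sweep of the states.

### 3.2 On the Eigenvalue Equation

Centering feeds one scalar back to all states. Its effect on the spectrum is therefore described by one scalar equation. Antrobius & Zhang (2026) used the analogous equation for $\gamma=1$ and finite $\eta$.

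**Lemma 3.2.** *Let $\gamma<1$, $\eta\in(0,\infty]$ and $\operatorname{Re}\xi\ge0$. Then $-\xi$ is an eigenvalue of $A=A(P,d,\gamma,\eta)$ if and only if*

$$\mathbf 1^\top(I-\gamma P+\xi D^{-1})^{-1}\mathbf 1=-1/\eta .$$

*Proof.* The matrix $J=I-\gamma P+\xi D^{-1}$ is strictly diagonally dominant, hence invertible. For finite $\eta$,

$$\det(A+\xi I)=\det(DJ)\,(1+\eta\mathbf 1^\top J^{-1}\mathbf 1).$$

For $\eta=\infty$ and $\mathbf 1^\top x=0$, we have $(A+\xi I)x=(D-dd^\top)Jx$. The kernel of $D-dd^\top$ is spanned by $\mathbf 1$. So an eigenvector exists exactly when $\mathbf 1^\top J^{-1}\mathbf 1=0$. ∎

### 3.3 Networks

Define a quadrant and a half-disk by

$$\mathcal Q=\{\lambda:\operatorname{Re}\lambda>0,\ \operatorname{Im}\lambda\ge0\},\qquad 
\mathbb H=\{z:|z-\tfrac12|\le\tfrac12,\ \operatorname{Im}z\le0\}.$$

The map $\lambda\mapsto1/(1+\lambda)$ sends $\mathcal Q$ bijectively onto the convex set $\{z\in\mathbb H:|z-\frac12|<\frac12\}$. The *arc* of $\mathbb H$ is the closure of $\{1/(1+it):t>0\}$.

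A *network* is a finite directed acyclic graph with a source $\mathrm{in}$, a sink $\mathrm{out}$, and transition probabilities $N_{jk}$ out of every node except the sink. Every node is reachable from the source. Its *depth* is the largest number of steps from source to sink.

Let $X_0=\mathrm{in},\dots,X_\tau=\mathrm{out}$ be the random path, and let $\nu_j$ be the probability that it visits $j$. Given a complex number $z_j$ for each non-sink node, define the *signals*

$$h_{\rm out}=1,\qquad h_j=z_j\sum_kN_{jk}h_k.$$

Then $h_{\rm in}(z)=\mathbb E\prod_{r<\tau}z_{X_r}$. If the depth is at most $L$ and all entries of $z,z'$ lie in the closed unit disk, then

$$|h_j|\le1,\qquad |h_{\rm in}|\le|z_{\rm in}|,\qquad |h_{\rm in}(z)-h_{\rm in}(z')|\le L\|z-z'\|_\infty.\tag{3}$$

In the reduction, the sampling frequency of a state determines its factor $z_j\in\mathbb H$. A long path of states approximates a delay and can produce any phase, as in classical cyclic feedback systems (Arcak & Sontag, 2006). A single state can rotate a signal in only one direction. We use this asymmetry to reward disagreement between two signals, although all transition probabilities are nonnegative.

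## 4 Proof of Hardness for Networks

This section encodes Max-Cut in the signal at the source of a network.

**Theorem 4.1** (Hardness for networks). *There are an absolute integer $L$, absolute rationals $\theta\in[\frac12,1]$ and $\sigma\in(0,1)$, an absolute finite set $\mathcal T\subset(0,\infty)$, and a polynomial-time map from graphs to rational networks of depth at most $L$, with the following properties.*

*(a) If $\mathrm{mc}\le c_0$, then $\operatorname{Re}(\theta+h_{\rm in}(z))\ge\sigma$ whenever all $z_j\in\mathbb H$.*

*(b) If $\mathrm{mc}\ge c_1$, there are $t_j\in\mathcal T$ and a closed disk $B\subset\{\xi\in\mathcal Q:\operatorname{Re}\xi\ge\sigma/4,\ |\xi|\le2\}$ as follows. Put $z_j(\xi)=1/(1+\xi t_j)$. Every function $\Phi$ that is analytic near $B$ and satisfies $|\Phi(\xi)-\theta-h_{\rm in}(z(\xi))|<\sigma$ on $B$ has a zero in $B$.*

*(c) The numbers $|E|\nu_j$ have an absolute common denominator.*

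Put $c=(c_0+c_1)/2$ and $\varepsilon=(c_1-c_0)/8$, and orient the edges arbitrarily. Each vertex $j$ has a variable $x_j$. Each edge $e=(j,k)$ has its own variables $y,v,z_1,\dots,z_6$. The variables $x_j,y,v$ range over the closed unit disk, and $z_1,\dots,z_6$ range over $\mathbb H$. For an integer $K$, define

$$\begin{aligned}
F_e^+&=K\big(z_1x_j+z_3x_k+v(3+4y)\big)+2z_5(2+2x_j+3y)+\tfrac12x_k,\\
F_e^-&=K\big(z_2x_j+z_4x_k+\tfrac{12}5y+7\big)+2z_6(2+2x_k+3y)+\tfrac72x_j+6 .
\end{aligned}$$

Let $\hat x=1$ if $\operatorname{Re}x\ge0$, and $\hat x=-1$ otherwise.

**Lemma 4.2** (One edge). *There is an absolute $K\ge1$ such that, for all values of the variables,*

$$\operatorname{Re}(F_e^+-F_e^-)\le\mathbb 1\{\hat x_j\ne\hat x_k\}+\varepsilon .$$

*If $x_j,x_k\in\{\pm1\}$, the value $\mathbb 1\{x_j\ne x_k\}$ is attained with $|y|=|v|=1$ and $z_1,\dots,z_6$ on the arc.*

*Proof.* Write $F_e^+-F_e^-=K(W-7)+Z$, where

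$$\begin{aligned}
W&=(z_1-z_2)x_j+(z_3-z_4)x_k+v(3+4y)-\tfrac{12}5y,\\
Z&=2z_5(2+2x_j+3y)-2z_6(2+2x_k+3y)+\tfrac12x_k-\tfrac72x_j-6 .
\end{aligned}$$

The diameter of $\mathbb H$ is $1$, attained only by the pair $\{0,1\}$. Hence $\operatorname{Re}((z_1-z_2)x_j)\le1$, and equality is attainable exactly when $x_j=\pm1$. The same holds for $x_k$. Also,

$$|3+4y|\le\frac{25+|3+4y|^2}{10}\le5+\tfrac{12}5\operatorname{Re}y,$$

with equality throughout exactly when $y=\pm i$. Thus $\operatorname{Re}W\le7$, and equality is attainable exactly when $(x_j,x_k,y)$ belongs to $\Sigma=\{\pm1\}^2\times\{\pm i\}$.

For complex $w$,

$$\max_{z\in\mathbb H}\operatorname{Re}(zw)=\begin{cases}(\operatorname{Re}w+|w|)/2,&\operatorname{Im}w\ge0,\\ \max(\operatorname{Re}w,0),&\operatorname{Im}w\le0,\end{cases}$$

and the maximum is attained on the arc. For $x=\pm1$ we have $|2+2x\pm3i|=4+x$. On $\Sigma$, the first two terms of $Z$ therefore have maximal real parts $6+3x_j$ and $0$ when $y=i$. When $y=-i$, their maximal real parts are $4+4x_j$ and $2-x_k$. Consequently

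$$\max_{z_5,z_6}\operatorname{Re}Z=\pm\frac{x_k-x_j}2\qquad\text{for }y=\pm i.\tag{4}$$

Choosing the better sign proves the attainment claim.

The function $Z$ is $24$-Lipschitz in $(x_j,x_k,y)$ for the maximum norm. Within distance $\varepsilon/24$ of $\Sigma$, the upper bound thus follows from (4). On the compact set where the distance is at least $\varepsilon/24$, we have $\operatorname{Re}W\le7-c'$ for an absolute $c'>0$. Since $|Z|\le38$, any integer $K\ge38/c'$ suffices. ∎

*Proof of Theorem 4.1.* Put $q_\pm=|E|^{-1}\sum_eF_e^\pm$. Let $R_\pm$ be the value of $q_\pm$ when all variables equal $1$, and let $R=R_++R_-$. These are absolute constants, and $|q_\pm|\le R_\pm$. We will choose absolute integers $M\ge2R^2/\varepsilon$ and $\ell$, in that order. Set

$$\theta=\frac{M+c}{M+R},\qquad\sigma=\frac{\varepsilon}{M+R}.$$

*The network.* Create a node for each variable, with the following transitions.

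| Node | Successors | Probabilities |
|---|---|---|
| each vertex variable, and $y$ | out | $1$ |
| $z_1,z_2$ | $x_j$ | $1$ |
| $z_3,z_4$ | $x_k$ | $1$ |
| $v$ | out, $y$ | $3/7,\ 4/7$ |
| $z_5$ | out, $x_j$, $y$ | $2/7,\ 2/7,\ 3/7$ |
| $z_6$ | out, $x_k$, $y$ | $2/7,\ 2/7,\ 3/7$ |

Then $q_\pm$ is a nonnegative combination of signals, including $h_{\rm out}=1$, with total coefficient $R_\pm$. Add a node $u$ whose transition probabilities are the coefficients in $(M+q_+)/(M+R_+)$. Add the source, whose transition probabilities are the coefficients in $((M+R_+)h_u+q_-)/(M+R)$. This gives

$$(M+R)(\theta+h_{\rm in})=M+c+z_{\rm in}\big(u(M+q_+)+q_-\big).\tag{5}$$

Finally, replace each node of type $x$, $y$, $v$ or $u$ by a directed path of $\ell$ nodes. The corresponding variable becomes the product of the factors along that path. The depth is at most $L=3\ell+1$. The coefficients above show that $10(M+R)|E|\nu_j$ is an integer for every node, which gives (c).

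*Proof of (a).* Products of elements of $\mathbb H$ lie in the unit disk. Applying Lemma 4.2 to the cut $(\hat x_j)_j$ gives $\operatorname{Re}(q_+-q_-)\le c_0+\varepsilon$. The number $M'=|M+q_+|$ satisfies

$$\frac M2\le M'\le\frac{M^2+M'^2}{2M}\le M+\operatorname{Re}q_++\frac{R^2}{2M}.$$

For $z=z_{\rm in}\in\mathbb H$, we have $|1-z|^2\le1-|z|^2\le2(1-|z|)$. Therefore

$$\begin{aligned}
\operatorname{Re}\big[z(u(M+q_+)+q_-)\big]&\ge-|z|M'+\operatorname{Re}q_--R|1-z|\\
&\ge-M'+\operatorname{Re}q_-+\tfrac M4|1-z|^2-R|1-z|\\
&\ge-M-\operatorname{Re}(q_+-q_-)-\frac{3R^2}{2M}.
\end{aligned}$$

The real part of (5) is thus at least $c-c_0-2\varepsilon=2\varepsilon$, which proves (a).

*Proof of (b).* Take signs $x_j=\pm1$ that cut a fraction at least $c_1$ of the edges. For each of the four endpoint patterns, fix the values supplied by Lemma 4.2. Write each value of $x,y,v$ as $e^{-i\phi}$ with $\phi\in(0,2\pi]$. Replace each value of $z_1,\dots,z_6$ by a nearby $1/(1+it)$ with $t>0$, losing at most $\varepsilon$ in $\operatorname{Re}(F_e^+-F_e^-)$. The numbers $\phi$ and $t$ come from an absolute finite set.

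Let $\tilde q_\pm(\xi)$ be obtained by substituting $e^{-\xi\phi}$ and $1/(1+\xi t)$ for these variables. Each is a convex combination of four fixed functions that are analytic near $i$. The number

$$\zeta_0=\tilde q_+(i)-\tilde q_-(i)-c$$

satisfies $\operatorname{Re}\zeta_0\ge c_1-\varepsilon-c=3\varepsilon$ and $|\zeta_0|\le R+1$.

Put $\xi=i+\zeta/(\pi M)$. With $u=e^{-\pi\xi}=-e^{-\zeta/M}$ and $z_{\rm in}=1$, the right side of (5) equals

$$M(1-e^{-\zeta/M})+c-e^{-\zeta/M}\tilde q_+(\xi)+\tilde q_-(\xi).$$

As $M\to\infty$, this tends to $\zeta-\zeta_0$, uniformly over $|\zeta|\le R+2$ and over all graphs and cuts. Fix $M$ so that the error is at most $\varepsilon/2$, and let

$$B=\{i+\zeta/(\pi M):|\zeta-\zeta_0|\le2\varepsilon\}.$$

On $B$ we have $|\xi-i|<1$ and $\operatorname{Re}\xi\ge\varepsilon/(\pi M)\ge\sigma/4$.

Give each node of a path the parameter $t_j=\phi/\ell$, with $\phi=\pi$ for $u$, and put $t_{\rm in}=1/\ell$. As $\ell\to\infty$, we have $(1+\xi\phi/\ell)^{-\ell}\to e^{-\xi\phi}$ and $z_{\rm in}(\xi)\to1$, uniformly for $\operatorname{Re}\xi\ge0$ and $|\xi|\le2$. In the variables $x,y,v,u,z$, the polynomial (5) has degree at most four and an absolute sum of coefficients. So an absolute $\ell$ gives

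$$\big|(M+R)\big(\theta+h_{\rm in}(z(\xi))\big)-(\zeta-\zeta_0)\big|\le\varepsilon\qquad\text{on }B.$$

For $\Phi$ as in (b), it follows that $|(M+R)\Phi-(\zeta-\zeta_0)|<2\varepsilon=|\zeta-\zeta_0|$ on the boundary of $B$. Rouché's theorem gives a zero of $\Phi$ in $B$. ∎

## 5 Proof of Hardness for Differential TD

This section turns the network into a target chain. The main difficulty is that a behavior policy may nearly ignore the source and sink. The remaining states must then create no instability of their own, at any gain.

Call the nodes other than the source and sink *interior*, and put $\kappa=\sigma/(150L^2)$. We build $P$ in three steps.

(1) *Slow the source.* Let $P_0$ agree with $N$ on interior rows and make the sink absorbing. At the source, $P_0$ stays with probability $1-\kappa$ and follows $N$ with probability $\kappa$. Assign the weights

$$w_{\rm in}=1/\kappa,\qquad w_j=\nu_j\ \ (j\text{ interior}),\qquad w_{\rm out}=\theta/\kappa .$$

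Since $\sum_{j\text{ interior}}\nu_j\le L$, the total weight is at most $2/\kappa+L$.

(2) *Copy the nodes.* By Theorem 4.1(c), there is an absolute multiple $\Omega$ of $|E|$ such that all $n_j=\Omega w_j$ are positive integers. Replace node $j$ by $n_j$ states, and let $n=\sum_jn_j$. Let $P_1$ move from any copy of $j$ to any given copy of $k$ with probability $(P_0)_{jk}/n_k$. Duplicated states also appear in the counterexample of Antrobius & Zhang (2026).

(3) *Add uniform restarts.* For a small absolute rational $p>0$, fixed below, let

$$P=(1-p)P_1+\frac pn\mathbf 1\mathbf 1^\top .$$

The restarts can be absorbed into the discount factor and the gain:

$$A(P,d,\gamma,\eta)=A(P_1,d,\bar\gamma,\bar\eta),\qquad\bar\gamma=\gamma(1-p),\quad\bar\eta=\eta-\gamma p/n.\tag{6}$$

This includes $\eta=\infty$, because $(D-dd^\top)\mathbf 1=0$.

For a diagonal matrix $\Lambda=\operatorname{diag}(\lambda_j)$ with entries in $\mathcal Q$, define

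$$G(\Lambda)=w^\top(I-P_0+\Lambda)^{-1}\mathbf 1 .$$

The inverse exists by strict diagonal dominance.

**Lemma 5.1** (Copies). *For every $n\times n$ diagonal $\Lambda_1$ with entries in $\mathcal Q$, there is a diagonal $\Lambda$ with entries in $\mathcal Q$ such that*

$$\mathbf 1^\top(I-P_1+\Lambda_1)^{-1}\mathbf 1=\Omega\,G(\Lambda).$$

*If $\Lambda_1$ is constant on the copies of each node, then $\Lambda$ has those same entries.*

*Proof.* Solve $(I-P_1+\Lambda_1)x=\mathbf 1$, and let $g_j$ be the average of $x$ over the copies of $j$. For a copy $s$ of $j$,

$$x_s=\frac{1+(P_0g)_j}{1+(\Lambda_1)_{ss}}.$$

By convexity, the average of $1/(1+(\Lambda_1)_{ss})$ over these copies equals $1/(1+\lambda_j)$ for some $\lambda_j\in\mathcal Q$. Averaging gives $(I-P_0+\Lambda)g=\mathbf 1$, and $\mathbf 1^\top x=\Omega w^\top g$. ∎

**Lemma 5.2** (Decomposition). *Let $\Lambda$ have entries in $\mathcal Q$. Put $z_{\rm in}=1/(1+\lambda_{\rm in}/\kappa)$, and $z_j=1/(1+\lambda_j)$ for interior $j$. Then*

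$$\kappa^2G(\Lambda)=Y+\kappa H/\lambda_{\rm out},\tag{7}$$

*where $Y$ and $H$ are polynomials in $z$ satisfying*

$$|H-\theta-h_{\rm in}(z)|\le\kappa L,\qquad|Y-z_{\rm in}|\le2\kappa L,\tag{8}$$

$$\operatorname{Re}Y\ge0,\qquad\operatorname{Im}Y\le2L\operatorname{Re}Y.\tag{9}$$

*Proof.* Define $f_{\rm out}=0$ and

$$f_j=z_j\big(1+(Nf)_j\big)\ \ (j\text{ interior}),\qquad f_{\rm in}=z_{\rm in}\big(1/\kappa+(Nf)_{\rm in}\big).$$

Substitution shows that $(I-P_0+\Lambda)^{-1}\mathbf 1=f+h/\lambda_{\rm out}$. Hence (7) holds with

$$H=\kappa w^\top h=\theta+h_{\rm in}+\kappa\sum_{j\text{ interior}}\nu_jh_j,$$

$$Y=\kappa^2w^\top f=z_{\rm in}+\kappa z_{\rm in}(Nf)_{\rm in}+\kappa^2\sum_{j\text{ interior}}\nu_jf_j .$$

At interior nodes, $|h_j|\le1$ and $|f_j|\le L$. Since $\kappa L\le1$, this proves (8).

At every non-sink node, $((I-P_0+\Lambda)f)_j=1$. Multiply by $w_j\bar f_j$ and sum. Using $\kappa w_{\rm in}=\nu_{\rm in}=1$, we obtain

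$$\frac{\overline Y}{\kappa^2}=S+\sum_jw_j\lambda_j|f_j|^2,\qquad S=\mathbb E\sum_{r<\tau}\bar f_{X_r}\Delta_r,\tag{10}$$

where $\Delta_r=f_{X_r}-f_{X_{r+1}}$. Now

$$2\operatorname{Re}(\bar f_{X_r}\Delta_r)=|f_{X_r}|^2-|f_{X_{r+1}}|^2+|\Delta_r|^2 .$$

Since $f_{X_\tau}=0$, telescoping gives $2\operatorname{Re}S\ge\mathbb E\sum_r|\Delta_r|^2$. Also $|f_{X_r}|\le\sum_k|\Delta_k|$, so

$$|S|\le\mathbb E\Big(\sum_r|\Delta_r|\Big)^2\le L\,\mathbb E\sum_r|\Delta_r|^2\le2L\operatorname{Re}S.$$

Conjugating (10) and using $\lambda_j\in\mathcal Q$ proves (9). ∎

**Lemma 5.3** (No crossing). *If $\mathrm{mc}\le c_0$, then $G(\Lambda)\notin(-\infty,0]$ for every diagonal $\Lambda$ with entries in $\mathcal Q$.*

*Proof.* By Theorem 4.1(a), (3) and (8), we have $\operatorname{Re}H\ge\sigma/2$ and $|H|\le3$. Suppose that $\kappa^2G(\Lambda)=-b$ with $b\ge0$. Then (7) gives

$$-H=(\lambda_{\rm out}/\kappa)(Y+b).$$

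Suppose $Y$ lies in the closed sector of arguments $[-\pi/2,\varphi]$, where $0\le\varphi<\pi/2$. Then so does $Y+b$. The argument of $-H$ lies in $[-\pi/2,\pi/2+\varphi]$, and hence

$$\operatorname{Re}H\le|H|\sin\varphi.\tag{11}$$

First assume $|z_{\rm in}|\le1/(12L)$. By (9), we may take $\varphi=\arctan(2L)$. By (3) and (8), $|H-\theta|\le1/(6L)$. Since $\theta\ge\frac12$,

$$\Big(\frac{\operatorname{Re}H}{|H|}\Big)^2\ge1-\frac1{9L^2}>1-\frac1{1+4L^2}=\sin^2\varphi .$$

This contradicts (11).

Now assume $|z_{\rm in}|>1/(12L)$. Then (8) gives $|Y/z_{\rm in}-1|\le24\kappa L^2<1$. Since $\arg z_{\rm in}\in[-\pi/2,0]$ and $\operatorname{Re}Y\ge0$, we may take $\varphi=\arcsin(24\kappa L^2)$. Then (11) gives $\operatorname{Re}H\le72\kappa L^2<\sigma/2$, again a contradiction. ∎

*Proof of Theorem 3.1.* We have $|E|\le n\le\Omega(2/\kappa+L)$ and $P_{jk}\ge p/n$. The stationary distribution is

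$$d_\pi^\top=\frac pn\sum_{r\ge0}(1-p)^r\,\mathbf 1^\top P_1^r .$$

At a copy of $j$, the entry of $\mathbf 1^\top P_1^r$ is $(w^\top P_0^r)_j/w_j$. At non-sink nodes this is at most $1$, because $(w^\top P_0)_j\le w_j$ there and the sink is absorbing. At the sink it is at most $\sum_kw_k/w_{\rm out}\le5$. Hence $d_\pi(s)\le5/n$.

*Proof of (a).* If $\eta\le\gamma p/n$, the matrix $A(P,d,\gamma,\eta)$ has nonpositive off-diagonal entries and positive row sums. It is stable by Gershgorin's theorem.

Otherwise $\bar\eta\in(0,\infty]$. Suppose $-\xi$ is an eigenvalue with $\operatorname{Re}\xi\ge0$. By conjugation we may assume $\operatorname{Im}\xi\ge0$. Then

$$I-\bar\gamma P_1+\xi D^{-1}=\bar\gamma(I-P_1+\Lambda_1),\qquad\Lambda_1=\frac{\xi D^{-1}+(1-\bar\gamma)I}{\bar\gamma},\tag{12}$$

and $\Lambda_1$ has entries in $\mathcal Q$. By (6) and Lemmas 3.2 and 5.1, $G(\Lambda)=-\bar\gamma/(\Omega\bar\eta)\le0$ for some $\Lambda$ with entries in $\mathcal Q$. This contradicts Lemma 5.3.

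*Proof of (b).* Take $t_j$ and $B$ from Theorem 4.1(b). Define

$$T_{\rm in}=\kappa t_{\rm in},\qquad T_j=t_j\ \ (j\text{ interior}),\qquad T_{\rm out}=\kappa\sigma/100 .$$

Let $m=\sum_jn_j/T_j$, and give each copy of $j$ the probability $d(s)=1/(mT_j)$. The $T_j$ lie in an absolute finite set, so $m=\Theta(n)$ and $d(s)=\Theta(1/n)$.

Take $\gamma_0=1-p$ with $p\le\frac14$, and $C\ge2/\kappa+L+1$. For $\gamma\in[\gamma_0,1]$ and $\eta\ge C/n$, we then have $1-\bar\gamma\le2p$ and $\Omega\bar\eta\ge1$. For $\xi\in B$, put

$$\lambda_j=\frac{\xi T_j+1-\bar\gamma}{\bar\gamma}\in\mathcal Q,\qquad b=\frac{\kappa^2\bar\gamma}{\Omega\bar\eta}\in[0,1].$$

Apply (12) with $\xi/m$ in place of $\xi$. By (6), (7) and Lemmas 3.2 and 5.1, the number $-\xi/m$ is an eigenvalue of $A(P,d,\gamma,\eta)$ exactly when

$$\Phi(\xi):=H+(\lambda_{\rm out}/\kappa)(Y+b)=0 .$$

The function $\Phi$ is analytic near $B$. We compare it with $\theta+h_{\rm in}(z(\xi))$; all implied constants below are absolute and independent of $p$.

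The factors $z_j$ of Lemma 5.2 differ from $z_j(\xi)$ by $O(p)$, because $\lambda\mapsto1/(1+\lambda)$ is $1$-Lipschitz on the right half-plane. By (3) and (8),

$$|H-\theta-h_{\rm in}(z(\xi))|\le\sigma/150+O(p).$$

Moreover, $|Y+b|\le3$ and $|\lambda_{\rm out}|\le4T_{\rm out}+4p$. The second term of $\Phi$ therefore has modulus at most $0.12\,\sigma+O(p)$.

Fix $p$ so that the total is less than $\sigma$. Theorem 4.1(b) gives a zero $\xi\in B$, and the corresponding eigenvalue has real part at most $-\sigma/(4m)$. The distribution $d$ does not depend on $\gamma$ or $\eta$. Enlarging $C$ completes the proof. ∎

## 6 Consequences for Off-policy Learning

**Corollary 6.1** (Every fixed gain). *Fix $\gamma\in[\gamma_0,1]$ and $\eta\in(0,\infty]$. Deciding whether $P$ is safe at $(\gamma,\eta)$ is coNP-hard. For finite $\eta$, it is NP-hard to distinguish two-action MDPs on which (2) converges under every behavior policy from those on which it diverges under some behavior policy with $\rho_t\le C^4$.*

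*Proof.* Taking disjoint copies of the graph preserves $\mathrm{mc}$ and ensures $C/n\le\eta$. Apply Theorem 3.1 and Lemma 2.1 to the go/wait MDP. In case (b), use $m_s=d_\pi(s)/(C^2d(s))\in[C^{-4},1]$ in (1). ∎

In particular, unless NP = coNP, no sound system of polynomial-size, efficiently verifiable certificates covers all safe chains.

Let $\eta^*(P)$ be the supremum of the numbers $\eta_0$ such that $P$ is safe at $(1,\eta)$ for all $\eta\in(0,\eta_0)$. For positive $P$, Blaser et al. (2026) proved that $\eta^*(P)\ge2\min_{j,k}P_{jk}$.

**Corollary 6.2** (The largest safe gain). *For positive $P$, it is NP-hard to distinguish $\eta^*(P)=\infty$ from $\eta^*(P)\le C^2\min_{j,k}P_{jk}$.*

*Proof.* In case (a), $\eta^*(P)=\infty$. In case (b), $\eta^*(P)\le C/n\le C^2\min_{j,k}P_{jk}$. ∎

Thus, unless P = NP, every polynomial-time lower bound on $\eta^*$ improves theirs by at most a constant factor on some chain for which all gains are safe.

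**Corollary 6.3** (Nearly on-policy data). *Fix $\epsilon>0$ and $\eta\in(0,\infty)$, and let $\gamma=1$. The distinction in Corollary 6.1 remains NP-hard when the diverging behavior policy must satisfy $\rho_t\le1+\epsilon$ and be within total variation distance $\epsilon$ of the target policy at every state.*

*Proof.* Let the target policy go with a small rational probability $\beta$. Its transition matrix is $P'=(1-\beta)I+\beta P$, and

$$A(P',d,1,\eta)=\beta A(P,d,1,\eta/\beta).$$

Stability in case (a) and instability in case (b) therefore persist. In case (b), let the behavior policy go with probability $\beta C^2d_\pi(s)/d(s)\in[\beta,\beta C^4]$. By (1), its stationary distribution is $d$. The total variation distance is at most $\beta C^4$, and $\rho_t\le1/(1-\beta C^4)$. Take $\beta$ small enough. ∎

Discounted tabular TD converges under every behavior policy. One extra feature is enough to make that property hard to decide.

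**Corollary 6.4** (Linear TD). *Deciding whether off-policy linear TD(0) converges under every behavior policy is coNP-hard in each of the following settings:*

*(i) any fixed $\gamma\in[\gamma_0,1)$, with one-hot features and one constant feature equal to $1$;*

*(ii) any fixed rational $\gamma\in(0,1)$, with linearly independent features.*

*Proof.* (i) Let $b_t$ be the weight of the constant feature. With $\omega_t=(1-\gamma)b_t$, linear TD(0) is exactly (2) with $\eta=1-\gamma$. Apply Corollary 6.1.

(ii) Let $A_0=I-P+(C/n)\mathbf 1\mathbf 1^\top$ and $a=(1+C)/\gamma$. For each $j\le n$, create states $j,j^+,j^-$ with features $\mathbf e_j,a\mathbf e_j,-a\mathbf e_j$, where $\mathbf e_j$ is a standard basis vector. Add a state $0$ with feature zero. An action selects the next state, so every positive sampling distribution is attainable.

From $j$, the target policy moves to $k^+$ with probability $P_{jk}/(1+C)$ and to $k^-$ with probability $C/(n(1+C))$. From all other states it moves to $0$. The mean matrix of TD(0) is

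$$D_1A_0+a^2D_2,\qquad D_1=\operatorname{diag}(d(j)),\quad D_2=\operatorname{diag}\big(d(j^+)+d(j^-)\big).$$

In case (b), take $D_1$ proportional to the distribution in Theorem 3.1(b) and $D_2$ sufficiently small. By continuity, an eigenvalue has negative real part.

In case (a), an eigenvalue $-\xi$ with $\operatorname{Re}\xi,\operatorname{Im}\xi\ge0$ would make $A_0+\Lambda'$ singular, where $\Lambda'=D_1^{-1}(a^2D_2+\xi I)$ has entries in $\mathcal Q$. But

$$A_0+\Lambda'=(1-p)\Big(I-P_1+\frac{\Lambda'+pI}{1-p}\Big)+\frac{C-p}n\mathbf 1\mathbf 1^\top$$

is nonsingular by the matrix determinant lemma and Lemmas 5.1 and 5.3. Lemma 2.1 finishes both cases. ∎

## 7 Conclusion and Future Work

We have shown that, unless P = NP, the target chains on which differential TD converges under every behavior policy cannot be recognized efficiently. The hard chains mix in constant time, and the two cases are far apart: convergence at every gain, or divergence at every gain above $C/n$. The result is a worst-case statement. We have not optimized the constants, and our $\gamma_0$ is very close to one.

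Several directions remain:

(1) finding the smallest discount factor at which safety of tabular centered TD is hard to decide;

(2) extending the reduction to differential Q-learning, where exploratory actions also contribute to the centering term;

(3) identifying structural classes of chains, such as those of bounded treewidth, for which safety can be decided or approximated efficiently.

## Impact Statement

This work is theoretical. It shows a limit on certifying off-policy learning from a model, and so supports the use of algorithms whose convergence does not depend on the instance.
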